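# Meeting All Flexible-Voter Guarantees at Once Takes Asymptotically Twice the Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible-voter representation (FVR) limits how many voters can approve at least an $s$-fraction of the candidates and yet fewer than $t$ members of the elected committee. For committees of size $k$, the optimal limit is known for each pair $(s,t)$, but no rule attains all of these limits together. We ask how many seats it takes to attain them all. We show that $2k-1$ seats can be necessary, and that $2k+O((k\log k)^{2/3})$ seats always suffice and can be filled in expected polynomial time. If justified representation with quota $n/k$ is also required, where $n$ is the number of voters, the answer becomes $(3+o(1))k$.

## 1 Introduction

A committee can serve a voter to different degrees. She may approve one of its members, most of them, or all of them, and which of these levels matters is often unclear when the election is held. A program of public events, for example, should leave few residents with nothing to attend, and it should also give some residents a great deal to attend.

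Halpern, Procaccia, and Suksompong [2025] proposed *flexible-voter representation (FVR)* as an approval-ballot version of the proportional veto principle of Moulin [1981]. Its multi-winner form has a flexibility threshold $s$ and an approval threshold $t$. It bounds the fraction of voters who approve at least an $s$-fraction of all candidates but fewer than $t$ committee members. Halpern et al. found the best bound that a rule electing $k$ candidates can offer for each $(s,t)$. They also showed that one rule can be optimal for all $s$ when $t$ is fixed, but that for $k\ge2$ no rule is optimal for all $s$ and $t$.

To see the tension, let $k=2$ and suppose that four voters approve disjoint pairs from eight candidates. The optimal bound for $t=1$ requires two voters to be represented. The optimal bound for $t=2$ requires some voter to receive both of her candidates. Two seats cannot do both, while three can.

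This suggests measuring the impossibility in seats: *how large must a committee be to deliver every guarantee that is optimal for size $k$?* The results of Halpern et al. place the answer between $k+1$ and $k^2$, where the upper bound comes from electing a separate committee for each $t$. We are not aware of better published bounds. We determine the answer up to lower-order terms.

### 1.1 Overview of Results

Let $\kappa(k)$ be the number of seats needed in the worst case. In Section 2, we prove that for $k\ge 2$,
$$2k-1\;\le\;\kappa(k)\;\le\;2k+O\big((k\log k)^{2/3}\big).$$
The lower bound uses only the thresholds $t=1$ and $t=k$. Hence, all $k$ thresholds together cost asymptotically no more than these two. The upper bound holds for any numbers of voters and candidates, and it meets every guarantee exactly. It is achieved by a randomized algorithm that is always correct and runs in expected polynomial time.

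The upper bound cannot be obtained from the existing method. The simultaneously optimal rules of Halpern et al. work by keeping a certain score small, and we show that keeping this score small for every $t$ can take $k(k+1)/2$ seats. Our rule starts from slightly more than $k$ random candidates. It then adds up to $k$ candidates approved by a *single* random voter, and repairs the remaining violations with $o(k)$ further candidates.

In Section 3, we give two extensions. First, fix $\sigma\in[0,1/2]$ and $\theta\in(0,1]$. If only the guarantees with $s\ge\sigma$ and $t\le\lceil\theta k\rceil$ are required, then the number of seats needed is $(1+\max\{\theta-\sigma,0\}+o(1))k$. Second, if all guarantees are required along with justified representation for the quota $n/k$, then the number is $(3+o(1))k$. In this sense, each of the two multi-winner impossibilities of Halpern et al. costs about $k$ seats, and the costs add up.

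### 1.2 Additional Discussion

Aziz, Guo, and Lederer [2026] extend the proportional veto core to committees under ranked ballots. Their notion concerns groups that agree on which candidates are worse than others, whereas FVR asks for no agreement within a group.

Our question is also a covering problem with many constraints. Barman et al. [2020] approximate a single multi-coverage objective, and Bajpai, Chekuri, and Kulkarni [2025] cover a fixed number of submodular constraints by rounding and then repairing. Our algorithm has a similar outline. However, the number of our constraints is unbounded, and the number of voters who approve at least $t$ members need not be submodular when $t\ge2$.

The analysis of the random voter adapts the *planting trick* of Achlioptas and Coja-Oghlan [2008]. In the form used by Mossel et al. [2022], it says that a likelihood ratio is rarely small under the planted distribution. The repair step is in the spirit of the resampling algorithm of Moser and Tardos [2010], and we analyze it by counting exits of a random walk, as in Lovász and Winkler [1995].

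## 2 Simultaneous Guarantees

### 2.1 Preliminaries

An instance has a set $N$ of $n$ voters, a set $M$ of $m$ candidates, and an approval set $A_i\subseteq M$ for each voter $i$. We write $a_i:=|A_i|$, $u_i(W):=|A_i\cap W|$, and $[k]:=\{1,\dots,k\}$. Voter $i$ is *$s$-flexible* if $a_i\ge sm$. She *$t$-approves* $W$ if $u_i(W)\ge t$, and *$t$-disapproves* it otherwise.

Let $X_{a,j}$ be the number of elements that a uniformly random $j$-subset of $M$ shares with a fixed $a$-subset. This hypergeometric variable has mean $aj/m$ and variance at most $j/4$. Define
$$H_j(a,t):=\Pr[X_{a,j}<t],\qquad G_j(a,t):=1-H_j(a,t).$$
Note that $H_j(a,t)$ is nonincreasing in both $a$ and $j$.

Throughout, $k\ge2$ is the benchmark committee size, and $m>k$.

**Definition 2.1.** Let $s\in(0,1)$ and $t\in[k]$. A set $W\subseteq M$, of any size, *meets the $(s,t)$-guarantee* if at most $n\cdot H_k(\lceil sm\rceil,t)$ voters are $s$-flexible and $t$-disapprove $W$.

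Halpern et al. [2025, Theorem 3.1] proved that, for each pair $(s,t)$ separately, this is the best bound that a rule electing $k$ candidates can ensure.

For $\sigma\in[0,1)$ and $T\in[k]$, let $\kappa(k,\sigma,T)$ be the least integer such that every instance has a set of at most this size that meets all $(s,t)$-guarantees with $s\ge\sigma$ and $t\le T$. Thus $\kappa(k)=\kappa(k,0,k)$.

### 2.2 Lower Bound

We begin by showing that the committee may have to almost double.

**Theorem 2.2.** *For every $k\ge2$ and $T\in[k]$, we have $\kappa(k,0,T)\ge k+T-1$. In particular, $\kappa(k)\ge 2k-1$.*

*Proof.* Take $n=k^2$ voters who approve pairwise disjoint blocks of $k$ candidates, so that $m=k^3$. All voters are $s$-flexible for $s=1/k^2$. Suppose that $W$ meets the $(s,1)$- and $(s,T)$-guarantees.

By the first guarantee, $W$ intersects at least $nG_k(k,1)$ blocks. This is the expected number of blocks intersected by a random $k$-set. Any $k$-set intersects at least $k-z$ blocks, where $z$ is the number of its pairs that lie within a block. Hence,
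$$nG_k(k,1)\ge k-\binom k2\frac{k-1}{m-1}>k-1,$$
and $W$ intersects at least $k$ blocks.

Since $H_k(k,T)<1$, the second guarantee forces some voter to $T$-approve $W$. One block therefore contains at least $T$ members of $W$, and at least $k-1$ other blocks contain a member each. ∎

### 2.3 Combining Optimal Rules

For a fixed $t$, the two rules of Halpern et al. [2025, Theorems 3.3 and 3.4] return a committee $W$ whose score
$$\mathrm{sc}_t(W):=\sum_{i:\,u_i(W)<t}\frac1{H_k(a_i,t)}$$
is at most $n$. This inequality implies the $(s,t)$-guarantee for every $s$. One might hope to satisfy it for all $t$ with $O(k)$ seats, but that is not possible.

**Proposition 2.3.** *For every $k\ge2$, there is an instance in which every set $W$ with $\mathrm{sc}_t(W)\le n$ for all $t\in[k]$ has at least $k(k+1)/2$ members.*

*Proof.* Take disjoint blocks $M_1,\dots,M_k$ with $|M_j|=j$, along with $k$ candidates whom nobody approves. Let $n_j$ voters approve exactly $M_j$. Since $0<H_k(t,t)<1$, we can choose positive integers $n_k,n_{k-1},\dots,n_1$, in this order, so that
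$$\frac{n_t}{H_k(t,t)}>\sum_{j\ge t}n_j\qquad\text{for all }t\in[k].$$
A voter who approves $M_j$ with $j<t$ always contributes $1$ to $\mathrm{sc}_t$. If $M_t\not\subseteq W$, it follows that $\mathrm{sc}_t(W)\ge\sum_{j<t}n_j+n_t/H_k(t,t)>n$. Hence, $W$ contains every block. ∎

In particular, the union of the committees that those rules return for $t=1,\dots,k$ can have quadratic size.

### 2.4 An Asymptotically Optimal Rule

We now show that Theorem 2.2 is tight up to lower-order terms.

**Theorem 2.4.** *For every $k\ge2$, $\sigma\in[0,1)$, and $T\in[k]$,*
$$\kappa(k,\sigma,T)\le k+\max\{T-\sigma k,0\}+O\big((k\log k)^{2/3}\big),$$
*where the implied constant is absolute. A set of this size that meets the required guarantees can be found in expected polynomial time. In particular, $\kappa(k)\le 2k+O((k\log k)^{2/3})$.*

The rest of this section proves the theorem. Set
$$\Delta:=\big\lceil(k\ln k)^{2/3}\big\rceil,\qquad k':=k+\Delta,\qquad K:=k+2\Delta,$$
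$$\eta:=\frac1{16k^2},\qquad D:=\Big\lceil\frac{k'}{\Delta}\log_2\frac1\eta\Big\rceil .$$
Since $\ln k\le\sqrt k$, we have $\Delta\le k$ and $K\le3k$. Also, $D=O((k\log k)^{1/3})$ and $D\ge4k'/\Delta\ge K/\Delta+1$.

If $m\le K$, we return $M$. An $s$-flexible voter can $t$-disapprove $M$ only if $\lceil sm\rceil<t$, in which case the guarantee is vacuous. Assume from now on that $m>K$.

For $0\le a\le m$ and $t\in[k]$, call the pair $(a,t)$

- *easy* if $ak'/m\ge t+D$;
- *hard* if $ak'/m\le t-1-D$;
- *borderline* otherwise.

For each $a$, at most $2D+1$ values of $t$ are borderline. If $(a,t)$ is not hard, then neither is $(a',t)$ for any $a'\ge a$. We also write
$$C_j(a,t):=\operatorname{Cov}\big(X_{a,j},\,\mathbb I[X_{a,j}\ge t]\big).$$
The following estimates describe the effect of passing from $k$ to $K$ random candidates. Their proof is in Appendix A.

**Lemma 2.5.** *Let $0\le a\le m$ and $t\in[k]$.*

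1. *If $(a,t)$ is easy, then $H_K(a,t)\le\eta H_k(a,t)$ and $C_K(a,t)\le K\eta H_k(a,t)$.*
2. *If $(a,t)$ is hard, then $G_k(a,t)\le\eta\, G_K(a,t)$.*
3. *If $(a,t)$ is not hard, then $C_K(a,t)\le2D\,\big(H_k(a,t)-H_K(a,t)\big)$.*

Our rule is given as Algorithm 1. The terms used in Steps 2 and 3 are defined below. Step 2 handles the hard pairs, and Step 3 handles all others.

> **Algorithm 1: Sample, Plant, and Repair**
>
> 1. Order the candidates uniformly at random, and let $U_0$ consist of the first $K$.
> 2. If no $t\in[T]$ has a critical value, let $P:=\emptyset$. Otherwise, independently pick a uniformly random voter $i^*$ among the $\lceil n/2\rceil$ most flexible voters. Let $P$ consist of the first $\min\{T,a_{i^*}\}$ candidates of $A_{i^*}$ in the order.
> 3. For each $t\in[T]$, run the repair walk for $\Phi_t$ starting at $U_0$, and let $U_t$ be the set at which it stops.
> 4. Return $W:=P\cup U_0\cup U_1\cup\dots\cup U_T$.

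#### Planting one voter

Call an integer $a\ge\sigma m$ *critical* for $t$ if $(a,t)$ is hard and more than $nH_k(a,t)$ voters approve at least $a$ candidates. If $s\ge\sigma$ and $(\lceil sm\rceil,t)$ is hard but $\lceil sm\rceil$ is not critical for $t$, then every set meets the $(s,t)$-guarantee.

Suppose that $t$ has a critical value. Let $\alpha_t$ be the largest one, and let $\lambda_t:=G_k(\alpha_t,t)$. Criticality implies that $\lambda_t>0$, so $\alpha_t\ge t$. By Lemma 2.5(2), we have $\lambda_t\le\eta$. More than $(1-\eta)n$ voters therefore approve at least $\alpha_t$ candidates. These voters include the set $N^+$ of the $\lceil n/2\rceil$ most flexible voters, where ties are broken in a fixed way.

Call a set of candidates *$t$-weak* if fewer than $\lambda_tn$ voters $t$-approve it. A set that is not $t$-weak is $t$-disapproved by at most $nH_k(\alpha_t,t)\le nH_k(a,t)$ voters, for every critical $a$. Such a set thus meets all $(s,t)$-guarantees with $s\ge\sigma$ for which $(\lceil sm\rceil,t)$ is hard.

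**Lemma 2.6.** *If $t\in[T]$ has a critical value, then $U_0\cup P$ is $t$-weak with probability at most $2\eta$.*

*Proof.* For each voter $i$ with $a_i\ge t$, let $r_i$ be the position of her $t$-th approved candidate in the order, and let $S_i$ consist of the first $r_i$ candidates. In every order, fewer than $\lambda_tn$ of these voters have a $t$-weak $S_i$. Indeed, the longest such prefix is itself $t$-weak and is $t$-approved by all voters who have one. Taking expectations gives
$$\sum_{i:\,a_i\ge t}\Pr[S_i\text{ is }t\text{-weak}]\le\lambda_tn.\tag{1}$$

Now condition on $i^*=i$, where $i\in N^+$. We claim that $U_0\cup P$ contains a random set $S'$ that is distributed as $S_i$ conditioned on $r_i\le K$.

The order is determined by three independent pieces: the set of positions occupied by $A_i$, the relative order of $A_i$, and the relative order of $M\setminus A_i$. The position $r_i$ depends only on the first piece. If $r_i\le K$, let $r':=r_i$. Otherwise, draw $r'$ independently from the distribution of $r_i$ conditioned on $r_i\le K$. Overall, $r'$ has this conditional distribution and is independent of the two relative orders. Let $S'$ consist of the first $t$ candidates of $A_i$ and the first $r'-t$ candidates of $M\setminus A_i$. Then $S'$ has the claimed distribution.

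If $r_i\le K$, then $S'=S_i\subseteq U_0$. If $r_i>K$, then $U_0$ contains the first $K-t+1$ candidates of $M\setminus A_i$, and $P$ contains the first $t$ candidates of $A_i$. In both cases $S'\subseteq U_0\cup P$, which proves the claim.

Subsets of $t$-weak sets are $t$-weak, and $\Pr[r_i\le K]=G_K(a_i,t)\ge G_K(\alpha_t,t)$. Hence,
$$\Pr[U_0\cup P\text{ is }t\text{-weak}\mid i^*=i]\le\frac{\Pr[S_i\text{ is }t\text{-weak}]}{G_K(\alpha_t,t)}.$$
Averaging over $i\in N^+$ and applying (1), we bound the probability by $2\lambda_t/G_K(\alpha_t,t)$. By Lemma 2.5(2), this is at most $2\eta$. ∎

The set $P$ does not depend on $t$. This is why all hard pairs together cost at most $T$ seats.

#### Repairing the remaining guarantees

The next lemma bounds the number of swaps needed to bring a weighted score below a target.

**Lemma 2.7.** *Fix $t\in[k]$ and weights $w_i\ge0$, and let $\Phi(U):=\sum_{i:\,u_i(U)<t}w_i$. For a uniformly random $K$-set $U_0$, define*
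$$\gamma:=1-\mathbb E[\Phi(U_0)],\qquad\Gamma:=\sum_iw_i\,C_K(a_i,t),$$
*and assume that $\gamma\ge0$. There is a random walk on $K$-sets that starts at $U_0$, replaces one member in each step, and stops upon reaching a set with $\Phi\le1$. Its number of steps $Z$ satisfies $\mathbb E[Z]\le\Gamma/\gamma$ if $\gamma>0$, and $Z=0$ if $\Gamma=0$.*

*Proof.* Let $Y_i:=u_i(U_0)$ and $h_i(x):=\Pr[Y_i=x]$. For each integer $x$, define
$$\varphi_i(x):=\operatorname{Cov}\big(\mathbb I[Y_i>x],\,\mathbb I[Y_i\ge t]\big).$$
The two events are nested, so $\varphi_i(x)\ge0$. The support of $Y_i$ is an interval of integers, so $\varphi_i(x)>0$ only if both $x$ and $x+1$ lie in it. By linearity of covariance,
$$\sum_{x\ge0}\varphi_i(x)=C_K(a_i,t),\qquad \varphi_i(x)-\varphi_i(x-1)=h_i(x)\big(\mathbb I[x<t]-\Pr[Y_i<t]\big).\tag{2}$$

We define a flow between $K$-sets. From each set $U$ with $u_i(U)=x$, voter $i$ sends a total of $w_i\varphi_i(x)/h_i(x)$. She divides it equally among the sets obtained by replacing a member of $U\setminus A_i$ with a candidate in $A_i\setminus U$. By symmetry, all sets $U'$ with $u_i(U')=x+1$ receive the same amount from her, and this amount must be $w_i\varphi_i(x)/h_i(x+1)$.

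Let $\mathrm{out}(U)$ and $\mathrm{in}(U)$ be the total flow leaving and entering $U$. By (2),
$$\mathbb E[\mathrm{out}(U_0)]=\Gamma,\qquad\mathrm{out}(U)-\mathrm{in}(U)=\Phi(U)-\mathbb E[\Phi(U_0)].\tag{3}$$
If $\Gamma=0$, there is no flow, so $\Phi$ is constant and at most $1$. In general, (3) shows that every set with $\Phi(U)>1$ satisfies $\mathrm{out}(U)>\mathrm{in}(U)+\gamma$. From such a set, the walk moves to $U'$ with probability proportional to the flow $F(U,U')$ from $U$ to $U'$. We call this the *repair walk* for $\Phi$.

Assume that $\gamma>0$. Let $v_r(U)$ be $\binom mK$ times the expected number of departures from $U$ during the first $r$ steps. We show by induction on $r$ that $v_r(U)\le\mathrm{out}(U)/\gamma$. This is clear if $r=0$ or $\Phi(U)\le1$. If $\Phi(U)>1$, then
$$v_{r+1}(U)=1+\sum_{U':\,\Phi(U')>1}v_r(U')\frac{F(U',U)}{\mathrm{out}(U')}\le1+\frac{\mathrm{in}(U)}\gamma\le\frac{\mathrm{out}(U)}\gamma .$$
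Averaging over $U$ and letting $r\to\infty$ yields $\mathbb E[Z]\le\Gamma/\gamma$. ∎

For each $t\in[T]$, let $\Phi_t$ be the function $\Phi$ with the weights
$$w_i:=\begin{cases}\dfrac1{nH_k(a_i,t)}&\text{if }(a_i,t)\text{ is not hard and }H_k(a_i,t)>0,\\[2mm]0&\text{otherwise.}\end{cases}$$
Unlike $\mathrm{sc}_t$, this score ignores the voters whose pair is hard.

Suppose that $U$ is a $K$-set with $\Phi_t(U)\le1$, and that $(\lceil sm\rceil,t)$ is not hard. Consider an $s$-flexible voter $i$ who $t$-disapproves $U$. Her pair $(a_i,t)$ is not hard, and $H_k(a_i,t)>0$ because she $t$-disapproves every $k$-subset of $U$. Her weight is therefore at least $1/(nH_k(\lceil sm\rceil,t))$. It follows that $U$ meets the $(s,t)$-guarantee.

**Lemma 2.8.** *The $T$ repair walks in Algorithm 1 take at most $(4D+1)^2$ steps in total, in expectation.*

*Proof.* Let $\gamma_t$, $\Gamma_t$, and $Z_t$ be the quantities of Lemma 2.7 for $\Phi_t$. Since $\sum_iw_iH_k(a_i,t)\le1$, we have
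$$\gamma_t\ge\sum_iw_i\big(H_k(a_i,t)-H_K(a_i,t)\big)\ge0.$$
Lemma 2.5(3) then gives $\Gamma_t\le2D\gamma_t$. By Lemma 2.7, $\mathbb E[Z_t]\le2D$, including when $\gamma_t=0$.

Let $b_t$ be the fraction of voters $i$ for whom $(a_i,t)$ is borderline. If $b_t>1/2$, then $\mathbb E[Z_t]\le4Db_t$. If $b_t\le1/2$, then parts (1) and (3) of Lemma 2.5 give
$$\gamma_t\ge1-b_t-\eta\ge\tfrac14,\qquad\Gamma_t\le2Db_t+K\eta .$$
In both cases, $\mathbb E[Z_t]\le8Db_t+4K\eta$.

Each voter is borderline for at most $2D+1$ thresholds, so $\sum_tb_t\le2D+1$. As $4kK\eta\le1$, we obtain
$$\sum_t\mathbb E[Z_t]\le8D(2D+1)+1=(4D+1)^2.\qquad∎$$

*Proof of Theorem 2.4.* Consider the following three events in a run of Algorithm 1.

(a) There is no $t\in[T]$ with a critical value for which $U_0\cup P$ is $t$-weak. By Lemma 2.6, this fails with probability at most $2k\eta\le1/16$.

(b) The walks take at most $4(4D+1)^2$ steps in total. By Lemma 2.8 and Markov's inequality, this fails with probability at most $1/4$.

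(c) We have $|P\setminus U_0|\le\max\{T-\sigma k,0\}+\sqrt K$. If planting takes place, then $a_{i^*}\ge\sigma m$. Given $i^*$, the variable $u_{i^*}(U_0)$ then has mean at least $\sigma k$ and variance at most $K/4$. Since $|P\setminus U_0|\le\max\{T-u_{i^*}(U_0),0\}$, Chebyshev's inequality shows that (c) fails with probability at most $1/4$.

All three events hold with probability more than $1/3$. Suppose that they do, and let $s\ge\sigma$ and $t\le T$. If $(\lceil sm\rceil,t)$ is hard, then $U_0\cup P$ meets the $(s,t)$-guarantee. Otherwise, $U_t$ meets it. Adding candidates preserves every guarantee, so $W$ meets all of them. Each step of a walk introduces at most one new candidate, so
$$|W|\le k+\max\{T-\sigma k,0\}+2\Delta+\sqrt K+4(4D+1)^2 .$$
The last three terms sum to $O((k\log k)^{2/3})$.

To perform a step from $U$, choose a voter $i$ with probability proportional to $w_i\varphi_i(u_i(U))/h_i(u_i(U))$, and then make a uniformly random swap in her favor. These probabilities are rational and computable in polynomial time, and the three events can be checked in polynomial time. We restart as soon as one of them fails, so the expected number of runs is less than three. ∎

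## 3 Extensions

### 3.1 Restricted Thresholds

Fewer seats suffice if we disregard low flexibility thresholds or high approval thresholds. For $\sigma\le1/2$, the saving in Theorem 2.4 is asymptotically the largest possible.

**Theorem 3.1.** *Fix $\sigma\in[0,1/2]$ and $\theta\in(0,1]$. Then*
$$\lim_{k\to\infty}\frac{\kappa(k,\sigma,\lceil\theta k\rceil)}k=1+\max\{\theta-\sigma,0\}.$$

*Proof.* The upper bound follows from Theorem 2.4. For the lower bound, let $T:=\lceil\theta k\rceil$.

We first show that $k$ seats are always needed, using the symmetric instance of Halpern et al. Let $m=2k$, and take one voter for each $k$-subset of $M$. A set of size $j<k$ is $1$-disapproved by an $H_j(k,1)$-fraction of the voters. Since $H_j(k,1)>H_k(k,1)$, it violates the $(1/2,1)$-guarantee. This settles the case $\theta\le\sigma$.

Suppose now that $\theta>\sigma$, and fix a positive rational $s=\ell/L\in[\sigma,1/2]$ with $s<\theta$. Take $L$ blocks of $k$ candidates each. For each choice of $\ell$ blocks, add one voter who approves their union. All voters are $s$-flexible, and $n=\binom L\ell$ does not depend on $k$.

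Let $t_0:=\lfloor sk-\sqrt{nk}\rfloor$, which lies in $[T]$ for large $k$, and let $W$ meet the $(s,t_0)$- and $(s,T)$-guarantees. By Chebyshev's inequality, $H_k(\ell k,t_0)\le1/(4n)$, so every voter $t_0$-approves $W$. Since $H_k(\ell k,T)<1$, some voter $i$ also $T$-approves $W$.

Consider the voters whose approval sets are disjoint from $A_i$, which exist because $\ell\le L-\ell$. Each candidate outside $A_i$ is approved by an $s/(1-s)$-fraction of them. Averaging over these voters gives $\frac s{1-s}|W\setminus A_i|\ge t_0$. Hence,
$$|W|\ge T+\frac{1-s}s\,t_0\ge(1+\theta-s)k-O(\sqrt k),$$
where the implied constant depends on $\ell$ and $L$. As $s$ can be chosen arbitrarily close to $\sigma$, the theorem follows. ∎

### 3.2 Compatibility with Justified Representation

A set $W$ satisfies *justified representation (JR) with quota $n/k$* if every group of at least $n/k$ voters with a commonly approved candidate contains a voter who approves a member of $W$. Every instance has such a set of size $k$ [Aziz et al., 2017]. Halpern et al. [2025, Theorem 3.6] showed that JR conflicts with optimal FVR when only $k$ seats are available.

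Let $\kappa_{\mathrm{JR}}(k)$ be the worst-case number of seats needed to meet all $(s,t)$-guarantees and satisfy JR with quota $n/k$.

**Theorem 3.2.** *As $k\to\infty$, we have $\kappa_{\mathrm{JR}}(k)=(3+o(1))k$.*

*Proof.* Both requirements are preserved when candidates are added. The union of a JR committee of size $k$ and the set from Theorem 2.4 therefore gives the upper bound.

For the lower bound, fix an integer $q\ge2$. Partition the candidates into $k-1$ *small* blocks of size $k$ and $q$ *large* blocks of size $k^3$. Each small block is the approval set of $q$ voters, and each large block is the approval set of one voter. Thus $n=kq$ and $m=k(k-1)+qk^3$. Suppose that $W$ meets all guarantees and satisfies JR. We make three observations.

First, each small block is supported by $n/k$ voters, so it contains a member of $W$.

Second, let $s:=k^3/m$ and $t_0:=\lfloor sk-\sqrt{k\ln n}\rfloor$. Then $t_0=k/q-o(k)$, so $t_0\in[k]$ for large $k$. The inequality of Hoeffding [1963] for sampling without replacement states that $\Pr[X_{a,k}\le ak/m-x]\le e^{-2x^2/k}$ for $x\ge0$. It gives $H_k(k^3,t_0)\le n^{-2}<1/n$. By the $(s,t_0)$-guarantee, each large block contains at least $t_0$ members of $W$.

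Third, all voters are $(k/m)$-flexible, and $H_k(k,k)<1$. By the $(k/m,k)$-guarantee, some block contains at least $k$ members of $W$.

Apart from this last block, there are at least $k-2$ small blocks and at least $q-1$ large blocks. Hence,
$$|W|\ge k+(k-2)+(q-1)t_0=\Big(3-\frac1q\Big)k-o(k).$$
Since $q$ was arbitrary, the proof is complete. ∎

## 4 Discussion

We have shown that the conflict between approval thresholds in FVR costs asymptotically a factor of two in the committee size, and a factor of three when JR with the original quota is also required. Put differently, a committee of a given size can deliver all the optimal guarantees for slightly less than half its size, and in general it cannot do substantially better.

The result has a simple form when all voters approve the same number of candidates. In that case, there is a single set of $(2+o(1))k$ candidates whose intersection size with a random ballot stochastically dominates that of a random $k$-committee. For every nondecreasing function $f$, this set achieves at least the value of $\sum_if(u_i(\cdot))$ that a random $k$-committee achieves in expectation. No concavity of $f$ is needed.

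We have not determined the lower-order term, and our upper bound is not meant to be practical for small $k$. We know of no instance that needs more than $2k-1$ seats, so it is natural to ask whether $\kappa(k)=2k-1$. Other open questions are whether Algorithm 1 can be derandomized in polynomial time, and what the limit in Theorem 3.1 is when $\theta>\sigma>1/2$.

## A Omitted Proofs

### A.1 Proof of Lemma 2.5

We fix $a$ and $t$ and drop them from the notation. If $a<t$, then the pair is not easy and $G_j=C_j=0$ for all $j$, so there is nothing to prove. Assume that $a\ge t$.

Let $p_j$ be the probability that, in a random order of $M$, the $t$-th element of a fixed $a$-set appears at position $j$. Then $G_j=\sum_{l\le j}p_l$ and $H_j=\sum_{l>j}p_l$. For $t\le j\le m$,
$$p_j=\frac{\binom{j-1}{t-1}\binom{m-j}{a-t}}{\binom ma}=\frac tj\Pr[X_{a,j}=t],$$
and $p_j=0$ for all other $j$. For $t\le j<m$, comparing binomial coefficients gives
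$$(j-t+1)(m-j)\,p_{j+1}=j\,(m-j-a+t)\,p_j.\tag{4}$$
With $\beta_j:=\frac{t-1}j-\frac{a-1}m$, this can be rewritten as
$$(j-t+1)(m-j)(p_{j+1}-p_j)=jm\,\beta_j\,p_j.$$
Since $0<(j-t+1)(m-j)\le jm$, we obtain
$$p_{j+1}\le(1+\beta_j)p_j\ \text{ if }\beta_j\le0,\qquad p_{j+1}\ge(1+\beta_j)p_j\ \text{ if }\beta_j\ge0.\tag{5}$$

**Part (1).** Suppose that the pair is easy, which implies that $D\le k'$. For $k'\le j<m$,
$$\beta_j\le\frac tj-\frac am\le\frac t{k'}-\frac am\le-\frac D{k'}.$$
By (5), $p_{j+1}\le(1-D/k')p_j$, and this also holds trivially for $j\ge m$. Therefore,
$$H_K=\sum_{j>k'}p_{j+\Delta}\le\Big(1-\frac D{k'}\Big)^{\Delta}H_{k'}\le2^{-D\Delta/k'}H_k\le\eta H_k.$$
Moreover, $C_K=\mathbb E\big[(aK/m-X_{a,K})\,\mathbb I[X_{a,K}<t]\big]\le KH_K\le K\eta H_k$.

**Part (2).** Suppose that the pair is hard, which implies that $D\le t-1\le k'$. For $t\le j<k'$,
$$\beta_j\ge\frac{t-1}{k'}-\frac am\ge\frac D{k'}.$$
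Using (5) and the inequality $1+x\ge2^x$ for $x\in[0,1]$, we get
$$G_K\ge\sum_{j=t}^kp_{j+\Delta}\ge\Big(1+\frac D{k'}\Big)^\Delta G_k\ge2^{D\Delta/k'}G_k\ge\frac{G_k}\eta.$$

**Part (3).** We first derive a closed form for $C_j$ by a classical telescoping argument (see Diaconis and Zabell [1991] for identities of this type). Fix $j$ with $t\le j\le m$. Let $h(x):=\Pr[X_{a,j}=x]$ and
$$c(x):=\frac{x(m-a-j+x)}m\,h(x).$$
The formula $h(x)=\binom ax\binom{m-a}{j-x}/\binom mj$ gives $c(x+1)=\frac{(a-x)(j-x)}m\,h(x)$. Consequently, $c(x)-c(x+1)=(x-aj/m)\,h(x)$. Summing over $x\ge t$ yields
$$C_j=c(t)=\frac{j(m-a-j+t)}m\,p_j\le jp_j.\tag{6}$$

For $t<j\le m$, equations (4) and (6) give $C_{j-1}=\frac{(j-t)(m-j+1)}m\,p_j$. Subtracting this from (6), we find that
$$C_j-C_{j-1}=\Big(t-\frac{aj}m-\frac{j-t}m\Big)p_j .$$
If the pair is not hard and $j>k'$, the factor in parentheses is at most $t-ak'/m<D+1$.

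Finally, choose $j\in\{k'+1,\dots,K\}$ with the smallest $p_j$, so that $p_j\le(G_K-G_{k'})/\Delta$. Then
$$C_K\le C_j+(D+1)(G_K-G_j)\le\Big(\frac K\Delta+D+1\Big)(G_K-G_k)\le2D\,(H_k-H_K),$$
where the second inequality uses (6) and the third uses $D\ge K/\Delta+1$. ∎
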